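# Morse relations for the disjunctive regularization of mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lämmel and Shikhman showed that their disjunctive regularization of a mathematical program with complementarity constraints (MPCC) preserves a C-stationary point together with its C-index. They assume linear independence, second order regularity, and that no active multiplier vanishes. We determine what happens when all these assumptions are dropped. The topological type of a stationary point is then a polynomial $P(\tau)$, equal to $\tau^{CI}$ in the nondegenerate case. For analytic data, without any constraint qualification, the types of the nearby stationary points of the regularization add up to $P+(1+\tau)R$, where $R$ has nonnegative coefficients. For $C^2$ data the same holds under a Mangasarian–Fromovitz condition, and the weak Morse inequalities hold without it. Conversely, every index distribution permitted by this relation occurs. At nondegenerate points with vanishing multipliers we reduce the regularization exactly to an optimization problem on a cube, and list all possible index distributions.

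**MSC-classification:** 90C33, 90C31, 58E05

## 1 Introduction

This paper deals with the problem
$$
\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad x\in M,
$$
$$
M=\{x\in\mathbb R^n\mid F_{1,j}(x)F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge0,\ j=1,\dots,\kappa\},
$$
whose data are at least of class $C^2$. Following Scholtes (2001), such problems are often solved by enlarging $M$ and then shrinking the enlargement. Put $m_j=\min\{F_{1,j},F_{2,j}\}$. The disjunctive regularization of Lämmel and Shikhman (2026) reads
$$
\mathrm D(t):\quad \min_x f(x)\quad\text{s.t.}\quad x\in M_t=\{x\mid 0\le m_j(x)\le t,\ j=1,\dots,\kappa\}.
$$
Its feasible set goes back to Kanzow and Schwartz (2013). Note that $\mathrm D(0)$ is MPCC itself.

The two main theorems of Lämmel and Shikhman (2026) concern a nondegenerate C-stationary point $\bar x$ of MPCC. Let $s$ be the number of its vanishing non-biactive multipliers.

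- *Convergence.* If nondegenerate C-stationary points of $\mathrm D(t)$ tend to $\bar x$, they have the same biactive index as $\bar x$. Their quadratic index exceeds that of $\bar x$ by a number between $0$ and $s$.
- *Well-posedness.* If $s=0$ (condition ND4), then for small $t$ the problem $\mathrm D(t)$ has exactly one C-stationary point near $\bar x$. It is nondegenerate and has the indices of $\bar x$.

These theorems give no existence statement if $s>0$. They do not apply if $\bar x$ is degenerate, is not isolated, or violates linear independence.

We cover all these cases. The C-index is replaced by the Poincaré polynomial $P$ of the critical groups. Let $N$ be the corresponding polynomial of the nearby stationary points of $\mathrm D(t)$. If these are nondegenerate, then $N=\sum\tau^{CI(x^t)}$ just counts them by index. Theorem 1 gives
$$
N(\tau)=P(\tau)+(1+\tau)R(\tau),\qquad R\ge0, \tag{1}
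$$
for analytic data, with neither a constraint qualification nor nondegeneracy. In particular, every topologically nontrivial stationary point of MPCC that is isolated survives the regularization. In this generality stationarity has to be understood in an asymptotic sense. It is ordinary C-stationarity for affine constraints, and also under the mild conditions of Lemma 1 and Proposition 1.

Theorem 2 removes ND4 from the well-posedness theorem by an exact reduction to a cube. Theorem 3 shows that (1) is the only restriction on $N$.

Section 2 collects the notions we need. Section 3 contains the main results, and Section 4 relates them to earlier work.

We write $a=(i,j)$ for constraint indices and $\nabla F(x)\mu=\sum_a\mu_a\nabla F_a(x)$. Inequalities between polynomials are meant coefficientwise. Analytic means real-analytic on $\mathbb R^n$. The symbols $\partial g$ and $g^\circ$ denote the generalized gradient and directional derivative of Clarke (1983).

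## 2 Preliminaries

### 2.1 Preliminaries on MPCC and its disjunctive regularization

For $t\ge0$ and any $x\in\mathbb R^n$, feasible or not, let $\Lambda_t(x)$ consist of all $\mu\in\mathbb R^{2\kappa}$ such that, for all $i,j$,
$$
\mu_{1,j}\mu_{2,j}\ge0,\qquad \mu_{i,j}>0\Rightarrow F_{i,j}(x)=m_j(x)\le0,\qquad \mu_{i,j}<0\Rightarrow F_{i,j}(x)=m_j(x)\ge t .
$$
This is a finite union of polyhedral cones. The conditions on $x$ are closed, so
$$
\Lambda_t(x)\subset\Lambda_0(x),\qquad \Lambda_t(y)\subset\Lambda_t(x)\ \text{ for all } y \text{ near } x. \tag{2}
$$
An index $(i,j)$ is *active* at $x\in M_t$ if $F_{i,j}(x)=m_j(x)\in\{0,t\}$. The pair $j$ is *biactive* if both of its indices are active.

**Definition 1 (C-stationarity, nondegeneracy, C-index).** A point $x\in M_t$ is *C-stationary* if $\nabla f(x)=\nabla F(x)\mu$ for some $\mu\in\Lambda_t(x)$. It is *nondegenerate* if:

- ND1: the active gradients are linearly independent;
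- ND2: $\mu_a\neq0$ for all active $a$ if $t>0$, and for all $a$ in biactive pairs if $t=0$;
- ND3: $D^2f(x)-\sum_a\mu_aD^2F_a(x)$ is nonsingular on the orthogonal complement of the active gradients.

The quadratic index $QI$ is the number of negative eigenvalues in ND3. The biactive index $BI$ is the number of $j$ with $\mu_{1,j},\mu_{2,j}<0$. The C-index is $CI=QI+BI$.

These are the notions of Lämmel and Shikhman (2026) for $t=0$ and $t>0$, written with signed multipliers.

**Definition 2 (MFC).** The *Mangasarian–Fromovitz condition* for $\mathrm D(t)$ holds at $x$ if $\nabla F(x)\mu=0$ and $\mu\in\Lambda_t(x)$ imply $\mu=0$.

For $t=0$ see Jongen, Rückmann and Shikhman (2009b). MFC is weaker than ND1. By (2), MFC for $\mathrm D(0)$ at $x$ implies MFC for every $\mathrm D(t)$ on a fixed neighborhood of $x$.

Without a constraint qualification even a minimizer need not be C-stationary. We therefore use the AC-stationarity of Andreani et al. (2019b), with a sign control as in Andreani et al. (2019a).

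**Definition 3 (Asymptotic C-stationarity).** Put
$$
r_t(x)=\sup_{\delta>0}\ \inf\{|\nabla f(y)-\nabla F(y)\mu| : |y-x|<\delta,\ \mu\in\Lambda_t(y)\}.
$$
The set of *asymptotically C-stationary points* is $S_t=\{x\in M_t\mid r_t(x)=0\}$.

The function $r_t$ is lower semicontinuous and $r_0\le r_t$. The set $S_t$ is closed and contains all C-stationary points.

**Lemma 1 (Asymptotic vs. exact stationarity).** A point $x\in S_t$ is C-stationary if all $F_a$ are affine, or if MFC for $\mathrm D(t)$ holds at $x$.

*Proof.* By (2) there are $y^k\to x$ and $\mu^k\in\Lambda_t(x)$ with $\nabla f(y^k)-\nabla F(y^k)\mu^k\to0$. In the affine case the set $\nabla F\,\Lambda_t(x)$ is closed, so it contains $\nabla f(x)$. Under MFC the $\mu^k$ are bounded, and we pass to a limit. ∎

We also need an auxiliary statement of Sard type, in the spirit of Bolte, Daniilidis and Lewis (2006).

**Lemma 2 (Stationary values).** For analytic data, $f$ is locally constant on $S_t$ for each $t\ge0$.

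*Proof.* Suppose that $x^l\in S_t$ converge to $x^*$ with $f(x^l)\ne f(x^*)$. Let $\mathcal G$ consist of those functions $F_a$ and $F_a-t$ which are not identically zero.

We use Hironaka's resolution theorem (see Atiyah, 1970). It gives a proper analytic map $\Pi$ from an analytic manifold onto a neighborhood of $x^*$ with the following property. Each point of the manifold is the origin of a chart in which every $G\circ\Pi$, $G\in\mathcal G$, has the form $e_G(\zeta)\prod_i\zeta_i^{\alpha_{G,i}}$, with $e_G$ analytic and nowhere zero.

Fix a large $l$, and take sequences $y^k\to x^l$ and $\mu^k\in\Lambda_t(y^k)$ realizing $r_t(x^l)=0$. By (2), eventually only indices active at $x^l$ occur. Assign $\mu_a^k$ to the function $F_a-F_a(x^l)$. The sign rules give numbers $\nu_G^k$ with
$$
\nabla f(y^k)-\sum_{G\in\mathcal G,\ G(x^l)=0}\nu^k_G\nabla G(y^k)\to0,\qquad \lambda_G^k:=-\nu_G^kG(y^k)\ge0 .
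$$
Along a subsequence, lifts $\zeta^k$ of $y^k$ converge to some $z^l\in\Pi^{-1}(x^l)$.

Passing to a subsequence in $l$, we may assume that the $z^l$ converge to the origin of one of the charts, and that $I=\{i\mid z_i^l=0\}$ is independent of $l$. Put $g=f\circ\Pi$. For fixed $l$, pull the last display back and multiply its $i$-th component by $\zeta_i^k$. This yields
$$
\zeta_i^k\,\partial_ig(\zeta^k)+\sum_{G(x^l)=0}\lambda_G^k\Big(\alpha_{G,i}+\zeta_i^k\,\frac{\partial_ie_G}{e_G}(\zeta^k)\Big)\to0\qquad(k\to\infty). \tag{3}
$$
For $i\in I$ we have $\zeta_i^k\to0$. Moreover, $G(x^l)=0$ forces $\sum_{i\in I}\alpha_{G,i}\ge1$. Summing (3) over $I$ thus gives $\lambda^k_G\to0$ for all $G$ in the sum. Then (3) gives $\partial_ig(z^l)=0$ for $i\notin I$.

Hence $z^l$ is a critical point of the restriction of $g$ to $\{\zeta_i=0,\ i\in I\}$. By the Łojasiewicz gradient inequality (see Bierstone and Milman, 1988), $g(z^l)=g(0)$ for large $l$. This contradicts $f(x^l)\neq f(x^*)$. ∎

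### 2.2 Preliminaries on critical groups

Let $H_c^*$ be Alexander–Spanier cohomology with compact supports and coefficients in a fixed field. For a locally compact subset $X$ of a Euclidean space put $p(X)=\sum_k\dim H_c^k(X)\,\tau^k$, where infinite coefficients are allowed. We use three standard facts (see Massey, 1978).

**(H1)** For closed $Y\subset X$ there is an exact sequence
$$
\cdots\to H_c^k(X\setminus Y)\to H_c^k(X)\to H_c^k(Y)\to H_c^{k+1}(X\setminus Y)\to\cdots .
$$
Hence $p(X\setminus Y)+p(Y)=p(X)+(1+\tau)R$, where the coefficients of $R$ are the ranks of the connecting maps.

**(H2)** For a decreasing family of closed sets $Y_\rho\subset X$ we have $H_c^*(\bigcap Y_\rho)=\varinjlim H_c^*(Y_\rho)$.

**(H3)** $H_c^*$ is invariant under proper homotopy equivalences and additive over finite topological sums. Further, $p(X\times[0,1))=0$ and $p(X\times\mathbb R)=\tau\, p(X)$.

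**Definition 4 (Clusters and their type).** A *cluster* of $\mathrm D(t)$ is a compact set $K\subset S_t$ which is open in $S_t$ and on which $f$ takes finitely many values. If $f=c$ on $K$, its *critical groups* are
$$
C^k(K)=\varprojlim_W H_c^k(W),
$$
where $W$ runs through the bounded open neighborhoods of $K$ in the lower level set $\{x\in M_t\mid f(x)\le c\}$. The *type* of $K$ is $P_t(K)=\sum_k\dim C^k(K)\,\tau^k$. For a general cluster we add the types of its levels.

The type is a topological invariant of the lower level sets near $K$. It is additive over disjoint clusters.

Every isolated point of $S_t$ is a cluster. For analytic data, Lemma 2 shows that every compact relatively open subset of $S_t$ is a cluster. In particular, $S_0$ is then a cluster whenever $M$ is compact.

Suppose that the lower level set near an isolated point $x$ of $S_t$ is homeomorphic to a closed cone $C$ near its vertex. The sets $C\cap\{|\xi|\ge\delta\}$ are products with a half-line. So (H1) and (H3) give
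$$
P_t(\{x\})=p(C). \tag{4}
$$

The next lemma is the local content of the cell-attachment theorems of Jongen, Rückmann and Stein (1997) and Jongen, Rückmann and Shikhman (2009a). We include the usual normal form argument.

**Lemma 3 (Type vs. C-index).** A nondegenerate C-stationary point $x$ of $\mathrm D(t)$, $t\ge0$, is isolated in $S_t$, and $P_t(\{x\})=\tau^{CI}$.

*Proof.* By ND1 and Lemma 1, nearby points of $S_t$ are C-stationary with nearby multipliers. By ND2 they have the same active indices. By ND3 and the inverse function theorem they coincide with $x$.

Complete the active functions $y_a=F_a-F_a(x)$ to local coordinates $(y,z)$ centered at $x$. If $t=0$, discard the non-biactive $y_a$, which vanish on $M$ near $x$. Write
$$
f(y,z)=f(0,z)+\sum_ay_ad_a(y,z),\qquad d_a\in C^1,\quad d_a(0)=\mu_a\ne0 .
$$
Replace $y_a$ by $y_a|d_a|$, and $z$ by Morse coordinates for $f(0,\cdot)$. This local homeomorphism preserves the signs of the $y_a$, and hence feasibility. It turns $f-f(x)$ into $\sum_a\operatorname{sgn}(\mu_a)y_a+\sum_i\pm z_i^2$.

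The problem now splits into factors of four kinds.

- A term $\pm z_i^2$ is equivalent to $\pm|\cdot|$ on $\mathbb R$.
- For $t=0$, a biactive pair gives $\pm|\cdot|$ on $\mathbb R$ in the coordinate $y_{1,j}-y_{2,j}$. The sign is that of its multipliers.
- For $t>0$, a biactive pair with $m_j(x)=t$ gives $\eta-|\xi|$ on $\mathbb R\times[0,\infty)$. Here $\xi=y_{1,j}-y_{2,j}$ and $\eta=-2\min\{y_{1,j},y_{2,j}\}$.
- For $t>0$, every other active index gives $|\cdot|$ on a half-line.

So the lower level set is locally the cone $\{(\xi,\eta): |\eta|_1\le|\xi|_1\}$, where $\xi\in\mathbb R^{CI}$ and $\eta$ lies in a product of lines and half-lines. Shrinking $\eta$ to zero is a proper deformation retraction onto $\mathbb R^{CI}$. Apply (4) and (H3). ∎

## 3 Main results

Without a constraint qualification, we cannot construct descent flows inside $M_t$. We construct them in outer approximations and pass to the limit by (H2). Three lemmas carry this out.

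**Lemma 4 (Deformation).** Let $g_1,g_2$ be locally Lipschitz and let $E=\{g_1\le0<g_2\}$ be bounded. Suppose that each $x\in\overline E$ admits a direction $d$ with $g_2^\circ(x;d)<0$ and, if $g_1(x)=0$, also $g_1^\circ(x;d)<0$. Then $p(E)=0$.

*Proof.* The derivatives $g_i^\circ$ are upper semicontinuous, and sublinear in $d$. A partition of unity therefore gives a smooth vector field with compact support and a number $\delta>0$ with the following properties. Along its flow, $g_2$ decreases at rate at least $\delta$ near $\overline E$, and $g_1$ decreases near $\overline E\cap\{g_1=0\}$.

A trajectory starting in $\overline E$ stays there until it meets $\overline E\cap\{g_2=0\}=\overline E\setminus E$. The hitting time is finite. It is continuous because $g_2$ strictly decreases through zero. Thus $\overline E\setminus E$ is a deformation retract of the compact set $\overline E$. Apply (H1) and (H3). ∎

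For $C^1$ functions $u\le v$ define the *lens*
$$
M_t(u,v]=\{x\in M_t\mid u(x)<f(x)\le v(x)\}.
$$
If $u\le v\le v'$, then $M_t(u,v]$ is closed in $M_t(u,v']$, with complement $M_t(v,v']$.

**Lemma 5 (Lenses without stationary points).** Let $t\ge0$ and let $v-u\ge0$ have compact support. Suppose that $r_t>\max\{|\nabla u|,|\nabla v|\}$ on
$$
Z=\{x\in M_t\cap\operatorname{supp}(v-u)\mid u(x)\le f(x)\le v(x)\}.
$$
Then $p(M_t(u,v])=0$.

*Proof.* Put $\pi=\sum_j\operatorname{dist}(m_j,[0,t])^2$. Clarke's sum and chain rules give $-\partial\pi(x)\subset\nabla F(x)\Lambda_t(x)$ for all $x\in\mathbb R^n$.

For $\rho\ge0$ let $Y_\rho=\{u<f,\ f+\rho\pi\le v\}$. These sets are closed in $Y_0$ and decrease to $M_t(u,v]$. Their closures lie in the compact sets $\operatorname{supp}(v-u)\cap\{u\le f,\ f+\rho\pi\le v\}$, which decrease to $Z$. Since $r_t$ is lower semicontinuous, the assumed inequality holds on $\overline{Y_\rho}$ for large $\rho$.

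Fix such a $\rho$ and $x\in\overline{Y_\rho}$. Every element $\xi$ of the compact convex set $\nabla f(x)+[0,\rho]\,\partial\pi(x)$ has norm at least $r_t(x)$. Let $\xi_0$ be the element of least norm and put $d=-\xi_0/|\xi_0|$. Then $\xi^Td\le-r_t(x)$ for all these $\xi$. Consequently
$$
(f-u)^\circ(x;d)<0,\qquad (f+\rho\pi-v)^\circ(x;d)<0 .
$$
Lemma 4 gives $p(Y_\rho)=0$, and (H2) finishes the proof. ∎

Let $K$ be a cluster of $\mathrm D(t)$ on which $f=c$. A compactly supported $C^1$ function $w\ge0$ is *admissible* for $K$ if $w>0$ on $K$ and
$$
|\nabla w|<r_t\quad\text{on } (M_t\cap\operatorname{supp}w)\setminus K .
$$
Such functions exist with arbitrarily small values and with support arbitrarily close to $K$. Indeed, take $\varepsilon\chi$ with small $\varepsilon>0$, where $\chi$ is a cut-off function equal to $1$ near $K$ whose support meets $S_t$ only in $K$.

**Lemma 6 (Type of a cluster via lenses).** If $w$ is admissible for $K$, then $P_t(K)=p(M_t(c-w,c+w])$.

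*Proof.* For $0<\delta<1$, Lemma 5 applies to $M_t(c+\delta w,c+w]$, since the corresponding set $Z$ misses $K$. By (H1), and by (H2) as $\delta\to0$, the lens $M_t(c-w,c+w]$ has the cohomology of
$$
W_w=M_t(c-w,c].
$$
This is a bounded open neighborhood of $K$ in the lower level set.

If $w'\le w$ is also admissible, Lemma 5 applies to $W_w\setminus W_{w'}=M_t(c-w,c-w']$. So $H_c^*(W_{w'})\to H_c^*(W_w)$ is an isomorphism. The sets $W_{w'}$ form a neighborhood basis of $K$, and hence $C^*(K)\cong H_c^*(W_w)$. ∎

We come to the first main result.

**Theorem 1 (Convergence and Morse relations).** Let $K$ be a cluster of MPCC, let $U\supset K$ be bounded and open with $S_0\cap\overline U=K$, and put $K_t=S_t\cap U$. For small $t>0$ the set $K_t$ is compact and lies in any prescribed neighborhood of $K$. Moreover:

a) If the data are analytic, then for all small $t>0$ the set $K_t$ is a cluster of $\mathrm D(t)$ and
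$$
P_t(K_t)=P_0(K)+(1+\tau)R_t\quad\text{with } R_t\ge0. \tag{5}
$$

b) If the data are $C^2$ and MFC for MPCC holds on $K$, then (5) holds for all small $t>0$ for which $K_t$ is a cluster.

c) Let the data be $C^2$, with no constraint qualification. If $P_0(K)\ne0$, then $K_t\neq\emptyset$ for all small $t>0$. If $P_0(K)$ has finite coefficients, then $P_t(K_t)\ge P_0(K)$ for all small $t>0$ for which $K_t$ is a cluster.

*Proof.* **Step 1: localization.** Let $t_k\to0$ and let $x^k\in S_{t_k}\cap\overline U$ converge to $x$. Then $x\in M$ and $r_0(x^k)\le r_{t_k}(x^k)=0$, so $x\in K$. This proves the first assertion. For analytic data, $K_t$ is then a cluster by Lemma 2.

We may thus shrink $U$ and treat the levels of $K$ separately. Assume $f=0$ on $K$. In case b) assume also that MFC for $\mathrm D(0)$ holds on $\overline U$.

Choose a semialgebraic $C^1$ function $\chi:\mathbb R^n\to[0,1]$ with support in $U$ and equal to $1$ on an open set $V\supset K$. By lower semicontinuity and compactness there is $\gamma>0$ with
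$$
r_t\ge r_0>\gamma\quad\text{on } M_t\cap(\overline U\setminus V)\quad\text{for all small } t\ge0. \tag{6}
$$
Fix $\varepsilon>0$ with $\varepsilon|\nabla\chi|<\gamma$, and put
$$
w=\varepsilon\chi,\qquad E_t=M_t(-w,w].
$$
The function $w$ is admissible for $K$, so $p(E_0)=P_0(K)$ by Lemma 6.

**Step 2: the relation for fixed $t$.** Let $t>0$ be so small that (6) holds and $K_t\subset V\cap\{|f|<\varepsilon\}$. Suppose that $K_t$ is a cluster, possibly empty, with levels $c_1<\dots<c_l$.

Choose functions $w_i$ supported in $V$ and admissible for the clusters $K_t\cap\{f=c_i\}$ of $\mathrm D(t)$. Put
$$
u_i=c_i\chi-w_i,\qquad v_i=c_i\chi+w_i,\qquad v_0=-w,\qquad u_{l+1}=w .
$$
For small $w_i$ we have $v_0\le u_1\le v_1\le\dots\le v_l\le u_{l+1}$. This cuts $E_t$ into $2l+1$ lenses. By Lemma 6, $p(M_t(u_i,v_i])=P_t(K_t\cap\{f=c_i\})$.

Lemma 5 applies to each remaining lens $M_t(v_i,u_{i+1}]$. To see this, let $x\in M_t\cap\operatorname{supp}\chi$ satisfy $v_i\le f\le u_{i+1}$.

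- If $x\notin V$, both gradients have norm below $\gamma$, and (6) applies.
- If $x\in V$, then $\nabla\chi(x)=0$. Also $x\notin K_t$, since each point of $K_t$ satisfies $u_k<f<v_k$ for some $k$. Hence $r_t(x)>0$, and $r_t(x)>|\nabla w_k(x)|$ for all $k$ by admissibility.

Repeated use of (H1) gives
$$
P_t(K_t)=p(E_t)+(1+\tau)R_t,\qquad R_t\ge0. \tag{7}
$$

**Step 3: proof of c).** By (H2), $H_c^*(E_0)=\varinjlim_{t\to0}H_c^*(E_t)$. Thus any finitely many independent classes on $E_0$ lift to independent classes on $E_t$ for all small $t$. Both claims follow from (7).

**Step 4: proof of a).** Put $h=\max_jm_j$ and
$$
E=\{x\mid F_a(x)\ge0\text{ for all } a,\ -w(x)<f(x)\le w(x)\}.
$$
Then $E_t=E\cap\{h\le t\}$. The bounded set $E$ and the function $h|_E$ are definable in the o-minimal structure $\mathbb R_{\rm an}$.

By Hardt's triviality theorem (van den Dries, 1998, Chapter 9), a continuous definable function is a trivial fibration over each piece of a finite partition of $\mathbb R$ into points and intervals. So for small $t$, the set $E_t\setminus E_0$ is homeomorphic to the product of a fiber with $(0,t]$. By (H3) and (H1), $p(E_t)=p(E_0)$. Now (7) is (5).

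**Step 5: proof of b).** The compact sets $Z_t=\{x\in M_t\cap\operatorname{supp}w\mid r_0(x)\le|\nabla w(x)|\}$ decrease to $K$. So for small $t$,
$$
t-w<f<w\quad\text{on } Z_t. \tag{8}
$$
For $0<t'<t$ we have $E_t\setminus E_{t'}=\{g_1\le0<g_2\}$ with
$$
g_1=\max\{\max_a(-F_a),\ h-t,\ f-w\},\qquad g_2=\min\{h-t',\ f+w\}.
$$
Let $x$ lie in the closure of this set, so that $h(x)>0$. The convex cone $\nabla F(x)\Lambda_{h(x)}(x)$ is generated by the vectors $\nabla F_a(x)$ with $F_a(x)=0$ and the vectors $-\nabla F_{i,j}(x)$ with $F_{i,j}(x)=m_j(x)=h(x)$. By MFC and Gordan's theorem, some $d'$ has positive inner product with all these generators.

If $x\in Z_t$, then by (8) the term $f+w$ does not attain the minimum in $g_2$, and $f-w<0$. Hence $d'$ is a direction as required in Lemma 4.

If $x\notin Z_t$, the distance from $\nabla f(x)$ to the cone is at least $r_0(x)>|\nabla w(x)|$. Projection onto the cone gives a unit vector $d''$ which has nonnegative inner product with all generators and satisfies $\nabla f(x)^Td''<-|\nabla w(x)|$. Then $d''+\eta d'$ is a direction as required, for small $\eta>0$.

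Lemma 4 gives $p(E_t\setminus E_{t'})=0$. By (H1) and (H2), $p(E_t)=p(E_0)$, and (7) is again (5). ∎

In part c) the inequality cannot be improved to (5), even for $C^\infty$ data.

**Example 1 (Smooth data without MFC).** Let $n=\kappa=1$, $f(x)=x$, $F_{2,1}=1$, and $F_{1,1}(x)=e^{-1/x^2}(2+\sin x^{-4})$ with $F_{1,1}(0)=0$. Then $M=S_0=\{0\}$ and $P_0(\{0\})=1$.

The function $F_{1,1}$ is not monotone on any interval $(0,\delta)$. So it has arbitrarily small regular values $t$ for which $M_t$ consists of $l\ge2$ intervals. For these $t$, the set $S_t$ consists of the left endpoints, which are nondegenerate minimizers. Thus $P_t(K_t)=l$, which is not of the form $1+(1+\tau)R$. ∎

For analytic constraints, the points of $K_t$ are C-stationary under a condition that ignores complementarity altogether. The argument is analogous to that of Bolte, Hochart and Pauwels (2018) for perturbed inequality systems.

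**Proposition 1 (MFC for the regularization).** Let the $F_a$ be analytic. Suppose that at $\bar x\in M$ there is $d$ with
$$
\nabla F_a(\bar x)^Td>0\quad\text{whenever } F_a(\bar x)=0. \tag{9}
$$
Then there is a neighborhood of $\bar x$ in which MFC for $\mathrm D(t)$ holds at all feasible points, for all small $t>0$.

*Proof.* Otherwise there are $t_k\downarrow0$, points $x^k\in M_{t_k}$ tending to $\bar x$, and unit vectors $\mu^k\in\Lambda_{t_k}(x^k)$ with $\nabla F(x^k)\mu^k=0$. We may assume that the $\mu^k$ have a common sign pattern and converge to some $\bar\mu$.

Consider the semianalytic set of all $(t,x,\mu)$ such that $t>0$, $\mu$ has this sign pattern, and
$$
\nabla F(x)\mu=0,\qquad F_a(x)=0\ \text{ if }\mu_a>0,\qquad F_a(x)=t\ \text{ if }\mu_a<0 .
$$
By the curve selection lemma it contains an analytic arc issuing from $(0,\bar x,\bar\mu)$. Along this arc,
$$
0=\dot x^T\nabla F(x)\mu=\dot t\sum_{\mu_a<0}\mu_a .
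$$
Since $t$ is not constant, the pattern has no negative entry. Then $d^T\nabla F(\bar x)\bar\mu>0$ by (9), a contradiction. ∎

Condition (9) cannot be weakened here, since it is equivalent to MFC for $\mathrm D(t)$, $t>0$, at $\bar x$ itself.

**Corollary 1 (Well-posedness without nondegeneracy).** Let $\bar x$ be isolated in $S_0$, take $K=\{\bar x\}$, and write $P_0(K)=\sum_k\beta_k\tau^k$.

a) If some $\beta_k\ne0$, then for all small $t>0$ there is $x^t\in S_t$, with $x^t\to\bar x$ as $t\to0$. These points are C-stationary if the $F_a$ are affine, or if MFC for MPCC holds at $\bar x$, or if the $F_a$ are analytic and (9) holds.

b) Let the data be analytic, or let MFC for MPCC hold at $\bar x$. Suppose that $t$ is small and that $K_t$ consists of nondegenerate C-stationary points, $N_k$ of which have C-index $k$. Then $N_k\ge\beta_k$ and
$$
N_k-N_{k-1}+\dots\pm N_0\ \ge\ \beta_k-\beta_{k-1}+\dots\pm\beta_0
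$$
for all $k$, the latter with equality for $k=n$.

*Proof.* Combine Theorem 1 with Lemma 1, Proposition 1 and Lemma 3. ∎

**Example 2 (Forced bifurcation).** Let $f=x_1+x_2-4x_3$, with the complementarity pairs
$$
(x_3-x_1,\ x_3+x_1)\qquad\text{and}\qquad(2x_3-2x_2,\ 2x_3+2x_2).
$$
The set $M$ consists of the four rays $|x_1|=|x_2|=x_3$, along which $f$ decreases. The origin is the only C-stationary point. It violates ND1 and MFC. By (4), its type is $p(M)=3\tau$.

So if the stationary points of $\mathrm D(t)$ are nondegenerate, at least three of them have C-index one. Indeed, solving the stationarity conditions gives exactly the points
$$
(0,t/2,t),\qquad(0,-t,t),\qquad(-t/2,0,t/2).
$$
Each is nondegenerate with $QI=0$ and $BI=1$. ∎

We now take a closer look at a nondegenerate C-stationary point $\bar x$ of MPCC with multiplier $\bar\mu$. Split its set $A$ of active indices into $A^+,A^-,A^0$ according to the sign of $\bar\mu_a$. Then $s=|A^0|$, and ND4 means $s=0$.

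By ND1, ND3 and the implicit function theorem, the system
$$
\nabla f(x)=\sum_{a\in A}\mu_a\nabla F_a(x),\qquad F_a(x)=y_a,\quad a\in A, \tag{10}
$$
has a unique $C^1$ solution $(x(y),\mu(y))$ near $(\bar x,\bar\mu)$ for small $y$. The function $\psi(y)=f(x(y))$ satisfies $\nabla\psi=\mu$, so it is $C^2$.

Identify $[0,1]^{A^0}$ with the cube $[0,1]^s$. Extend a point $z$ of the cube to $\hat z\in\mathbb R^A$ by $0$ on $A^+$ and by $1$ on $A^-$. Put
$$
\varphi_t(z)=\frac{\psi(t\hat z)-\psi(0)-t\bar\mu^T\hat z}{t^2},\qquad \varphi_0(z)=\tfrac12\,\hat z^TD^2\psi(0)\hat z .
$$
By Taylor's formula, $\varphi_t\to\varphi_0$ in $C^2$ on the cube.

We consider Karush–Kuhn–Tucker (KKT) points for minimization over the cube. Such a point $z$ is nondegenerate if the partial derivatives in the coordinates $z_a\in\{0,1\}$ are nonzero and the Hessian in the other coordinates is nonsingular. We write $\operatorname{ind}z$ for the number of negative eigenvalues of that Hessian.

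If all KKT points are nondegenerate, then their number, nondegeneracy and indices persist under $C^2$-small perturbations. This follows from the implicit function theorem and compactness of the cube.

**Theorem 2 (Well-posedness without ND4).** Let $\bar x$ be a nondegenerate C-stationary point of MPCC, and let $K=\{\bar x\}$. For all small $t>0$:

a) $K_t$ consists of C-stationary points, and $z\mapsto x(t\hat z)$ is a bijection from the KKT points of $\varphi_t$ on $[0,1]^s$ onto $K_t$. In particular, $K_t$ is nonempty and lies within distance $O(t)$ of $\bar x$.

b) The point $x^t=x(t\hat z)\in K_t$ is nondegenerate if and only if $z$ is. In that case
$$
BI(x^t)=BI(\bar x),\qquad QI(x^t)=QI(\bar x)+\operatorname{ind}z .
$$

c) Suppose that all KKT points of the quadratic function $\varphi_0$ are nondegenerate. Then so are all points of $K_t$, and
$$
P_t(K_t)=\tau^{CI(\bar x)}\sum_{z\text{ KKT for }\varphi_0}\tau^{\operatorname{ind}z}.
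$$
In particular, $K_t$ is then a single point with the indices of $\bar x$ if and only if $\varphi_0$ has only one KKT point.

*Proof.* a) Let $x\in K_t$. By ND1 and Lemma 1 it is C-stationary. Its multiplier $\mu$ is supported on $A$ by (2), and is close to $\bar\mu$ by ND1. So $(x,\mu)=(x(y),\mu(y))$ with $y_a=F_a(x)$.

The signs of $\mu$ force $y_a=0$ on $A^+$ and $y_a=t$ on $A^-$. By ND2, an index $a=(i,j)\in A^0$ is not in a biactive pair, so $y_a=m_j(x)\in[0,t]$. Thus $y=t\hat z$ for a unique $z$ in the cube. For $a\in A^0$, the sign rules say that $\mu_a>0$ implies $z_a=0$ and $\mu_a<0$ implies $z_a=1$. Since $\partial_a\varphi_t(z)=\mu_a(t\hat z)/t$, these are the KKT conditions.

Conversely, let $z$ be a KKT point and $x=x(t\hat z)$. The functions $F_a$ with $a\notin A$ exceed $t$ at $x$. By ND2, the two indices of a biactive pair lie both in $A^+$ or both in $A^-$. So $x\in M_t$, and $\mu(t\hat z)$, extended by zero, belongs to $\Lambda_t(x)$. Hence $x\in K_t$. Finally, a minimizer of $\varphi_t$ on the cube is a KKT point, so $K_t\ne\emptyset$.

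b) Let $J=\{a\in A^0\mid0<z_a<1\}$. The active set of $x^t$ is $A\setminus J$, so ND1 holds. Condition ND2 says that $\partial_a\varphi_t(z)\ne0$ on $A^0\setminus J$. The pairs with two negative multipliers are those of $\bar x$.

Let $H=D^2f-\sum_a\mu_aD^2F_a$ at $x^t$. Let $T$ be the orthogonal complement of all $\nabla F_a(x^t)$, $a\in A$. Differentiating (10) gives
$$
H\,\partial_ax=\sum_{b\in A}\partial_a\mu_b\,\nabla F_b,\qquad \nabla F_b^T\partial_ax=\delta_{ab}.
$$
So the space in ND3 is $T\oplus\operatorname{span}\{\partial_ax\mid a\in J\}$, and the two summands are $H$-orthogonal. On the second summand, $H$ has the matrix $(\partial_a\mu_b)_{a,b\in J}=(\partial_a\partial_b\varphi_t(z))_{a,b\in J}$. On $T$ it is, by continuity, nonsingular with $QI(\bar x)$ negative eigenvalues. This proves b).

c) This follows from a), b), Lemma 3 and the $C^2$ convergence $\varphi_t\to\varphi_0$. A unique KKT point is the minimizer and has index zero. ∎

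**Example 3 (Index shift).** Lämmel and Shikhman (2026) illustrate the index shift with $f=-x_1-x_2+2x_1x_2+x_3^2$ at $\bar x=(0,0,1)$. The active functions are $x_1$, $x_1+x_2$ and $x_3-1$, with multipliers $0,-1,2$.

Here $\varphi_t(z)=2z(1-z)$, with KKT points $0,\frac12,1$. The middle one is their saddle point $(t/2,t/2,1)$. It is accompanied by the minimizers $(0,t,1)$ and $(t,0,1)$. Thus $P_t(K_t)=2+\tau=1+(1+\tau)$. ∎

Our last main result is the converse of Theorem 1. Let $P$ and $N$ be polynomials with nonnegative integer coefficients. An isolated point $\bar x$ of $S_0$ has the *pattern* $(P,N)$ if $P_0(\{\bar x\})=P$ and, for all small $t>0$, the set $K_t$ consists of nondegenerate C-stationary points with $\sum_{x\in K_t}\tau^{CI(x)}=N$. Below, $R$ also has nonnegative integer coefficients.

**Theorem 3 (Classification).**

a) Fix integers $q,b,s\ge0$. A pair $(\tau^{q+b},N)$ is the pattern of a nondegenerate C-stationary point of some MPCC, with $QI=q$, $BI=b$ and $s$ vanishing active multipliers, if and only if
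$$
N=\tau^{q+b}\big(1+(1+\tau)R\big),\qquad \deg R\le s-1 .
$$
For $s=0$ this means $R=0$.

b) A pair $(P,N)$ is a pattern for some MPCC with analytic data if and only if
$$
N=P+(1+\tau)R\qquad\text{and}\qquad\big(P=1\ \text{ or }\ P(0)=0\big).
$$

All these patterns occur with a polynomial objective and affine constraints. Those in b) with $P(0)=0$ occur with a linear objective.

*Proof.* **Necessity in a).** Theorem 1 b) and Lemma 3 give $N=\tau^{q+b}+(1+\tau)R'$ with $R'\ge0$. By Theorem 2 b), all exponents of $N$ lie between $q+b$ and $q+b+s$. Hence $R'=\tau^{q+b}R$ with $\deg R\le s-1$.

**Sufficiency in a).** The function $z_1+\dots+z_s$ has one KKT point on $[0,1]^s$, which is nondegenerate of index zero. By Milnor (1965, Lemma 8.2), for $0\le k<s$ there is a smooth function on $\mathbb R^s$ which equals a coordinate function outside a compact set and has exactly two critical points, nondegenerate of indices $k$ and $k+1$.

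Insert affinely rescaled copies of these functions in disjoint balls inside the cube, one for each term $\tau^k$ of $R$, counted with multiplicity. Then approximate in $C^2$ by a polynomial $\varphi$. Its KKT points are nondegenerate, with $\sum\tau^{\operatorname{ind}z}=1+(1+\tau)R$.

Let $d=\max\{2,\deg\varphi\}$. In the variables $y_0\in\mathbb R$, $y\in\mathbb R^s$, $u,v\in\mathbb R^b$ and $\xi\in\mathbb R^q$, take the polynomial
$$
f=-y_0+y_0^d\,\varphi(y/y_0)-\sum_{i=1}^b(u_i+v_i)-|\xi|^2
$$
and the pairs $(y_0,1),\dots,(y_s,1),(u_1,v_1),\dots,(u_b,v_b)$. The origin is a nondegenerate C-stationary point with the required $q,b,s$, and $\varphi_t=t^{d-2}\varphi$. Theorem 2 a), b) gives the pattern.

**Necessity in b).** The relation follows from Theorem 1 a) and Lemma 3. The group $H_c^0(W)$ consists of the locally constant functions with compact support. A nonzero element of $C^0(\{\bar x\})$ is such a function supported in every $W$, hence with support $\{\bar x\}$. So $P(0)\ne0$ implies that $\bar x$ is isolated in its lower level set, and then $P=1$.

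**Sufficiency in b).** The case $P=1$ is covered by a). For $P(0)=0$ we work in the class of problems with the following properties.

- The objective is $f=-(x_1+\dots+x_n)$, and the first pair is $(x_1,1)$.
- Each $F_{1,j}$ is a nonzero linear form with nonnegative coefficients. Each $F_{2,j}$ is such a form or the constant $1$.
- The forms not involving $x_1$ are positive multiples of $x_2,\dots,x_n$, exactly one for each variable.

For such a problem and $0\le t<1$, we have $x\ge0$ and $x_1\le t$ on $M_t$. The set $M$ is a closed cone on which $f\le0$.

The origin is C-stationary for MPCC: put negative multipliers on one multiple of each variable. Any C-stationary point of MPCC satisfies $f(x)=\sum_a\mu_aF_a(x)=0$, so it is the origin. By Lemma 1 and (4), $S_0=\{0\}$ and $P=p(M)$. From now on let $0<t<1$.

*The initial problem.* Take $n=3$ and the pairs $(x_1,1)$, $(x_2,x_3)$, $(x_1+2x_3,1)$. Then $M$ is a ray, so $P=0$. A C-stationary point of $\mathrm D(t)$ would have multiplier $-1$ for the form $x_2$. This forces $x_3\ge t$, which is infeasible. So the pattern is $(0,0)$.

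*Three operations.* Take a problem of the class with pattern $(P,N)$ and $P(0)=0$. Let $\alpha$ exceed all coefficients of its forms, and put $\ell(x)=\alpha(x_1+2x_2+\dots+2x_n)$. Each operation below adds variables, with coefficient $-1$ in the objective, and stays in the class.

| | new variables | new pairs | new pattern |
|---|---|---|---|
| I | $u,v$ | $(u,v)$ | $(\tau P,\ \tau N)$ |
| II | $z$ | $(2z,\ell(x))$ | $(P+\tau,\ N+\tau)$ |
| III | $z$ | $(2z,\ell(x))$ and $(z+x_1/4,\,1)$ | $(P,\ N+1+\tau)$ |

We verify the last column. In I the new feasible set of MPCC is homeomorphic to $M\times\mathbb R$. The C-stationary points of $\mathrm D(t)$ are the old ones with $u=v=t$, and $BI$ increases by one.

In II a ray is attached to $M$ at the origin. Since $H_c^0(M)=0$, (H1) gives the type $P+\tau$. In III the new feasible set is $M\times\{0\}$, so the type is unchanged.

It remains to find the C-stationary points of $\mathrm D(t)$ in II and III. Let $\mu$ be the multiplier of the old forms $F$. Let $\mu_z,\mu_\ell,\mu'$ be those of $2z$, $\ell$ and $z+x_1/4$, with $\mu'=0$ in II. Writing $\mathbf 1=(1,\dots,1)^T$, stationarity reads
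$$
-1=2\mu_z+\mu',\qquad -\mathbf 1=\nabla F\mu+\mu_\ell\nabla\ell+\tfrac14\mu'e_1. \tag{11}
$$
On the simplex $\Delta=\{x\ge0\mid\ell(x)\le t\}$ all old forms are less than $t$. So for $x\in\Delta$, the vector $\mu$ is nonnegative and supported on forms vanishing at $x$. In particular, no old C-stationary point lies in $\Delta$. At the vertex $x^\circ=(t/\alpha)e_1$, the active old forms are exactly the multiples of $x_2,\dots,x_n$.

*Case $\mu_z<0$.* Then $2z=t\le\ell(x)$ and $\mu_\ell\le0$. Also $\mu'=0$, since $0<z+x_1/4<t$.

- If $\ell(x)>t$, then $\mu_\ell=0$ and $x$ is an old C-stationary point. Conversely, each old point $x$ gives the nondegenerate point $(x,t/2)$ with the same index.
- If $\ell(x)=t$, then (11) shows that $x$ maximizes $\mathbf 1^Tx$ on $\Delta$. So $x=x^\circ$. Conversely, at $(x^\circ,t/2)$ the active gradients form a basis. Here (11) holds with $\mu_z=-1/2$, $\mu_\ell=-1/\alpha$, and positive multipliers for the active old forms. This is a nondegenerate point of index one.

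*Case $\mu_z\ge0$.* Then $\mu'<0$, so we are in III and $z+x_1/4=t$. Hence $2z>t$, which gives $x\in\Delta$, $\mu_z=0$ and $\mu'=-1$. By (11), $\mu_\ell<0$ and $x$ maximizes $\mathbf 1^Tx-x_1/4$ on $\Delta$. Since $3/4>1/2$, again $x=x^\circ$.

Conversely, at $(x^\circ,\ t-t/(4\alpha))$ the active gradients form a basis. Here (11) holds with $\mu'=-1$, $\mu_\ell=-3/(4\alpha)$, and positive multipliers for the active old forms. This is a nondegenerate point of index zero. The table is verified.

*Assembling the pattern.* Write $P=\tau\sum_{k=0}^lp_k\tau^k$ and $R=\sum_{k=0}^l\rho_k\tau^k$, and start from the initial problem. For $k=l,l-1,\dots,0$, apply II $p_k$ times and III $\rho_k$ times, and then apply I if $k>0$. The resulting pattern is $(P,\ P+(1+\tau)R)$. ∎

## 4 Comparison to the existing literature

**The disjunctive regularization.** Both main theorems of Lämmel and Shikhman (2026) are contained in Theorem 2. Their well-posedness theorem is the case $s=0$, in which the cube is a point. Their convergence theorem is the estimate $0\le\operatorname{ind}z\le s$.

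Theorem 2 adds existence for every $s$ and the exact value of the index shift. Relation (5) also links the shift to bifurcation. Suppose that $\bar x$ and all points of $K_t$ are nondegenerate. Then $|K_t|$ is odd, at least one point has the indices of $\bar x$, and an index shift occurs if and only if $|K_t|>1$.

Theorem 1 dispenses with ND1–ND3 as well. Uniqueness is lost in this generality, and Theorem 3 lists exactly which index distributions replace it.

**Other results on regularizations.** Index shift and examples of bifurcation were found for the Scholtes regularization by Lämmel and Shikhman (2025), whose well-posedness theorem again assumes ND1–ND4. Kanzow and Schwartz (2013) obtain local minimizers on $M_t$ near an S-stationary point satisfying ND1 and a strong second order sufficient condition. Their result does not cover saddle points.

Convergence theorems under weaker constraint qualifications, such as those of Hoheisel, Kanzow and Schwartz (2013), identify the limit of a given sequence of stationary points. They do not establish that such a sequence exists. Strong stability, characterized by Jongen, Shikhman and Steffensen (2012), concerns perturbations within the class of MPCCs.

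**Critical point theory.** Jongen, Rückmann and Stein (1997) and Jongen, Rückmann and Shikhman (2009a) develop Morse theory for disjunctive problems and for MPCC separately, under linear independence.

The use of critical groups, and the splitting of a degenerate critical point under perturbation of the objective, are classical; see Gromoll and Meyer (1969) and Chang (1993). For nonsmooth perturbation results see Degiovanni and Lancelotti (1996) and Corvellec (2020). In our setting the feasible set changes, usually even in dimension, and its limit may be singular.

Lemma 5 is an elementary counterpart of the microlocal Morse lemma of Kashiwara and Schapira (1990). Lens-shaped test sets appear in that theory in Guillermou and Viterbo (2024).

## References

- Andreani, R., Fazzio, N. S., Schuverdt, M. L., Secchin, L. D. (2019a). A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences. *SIAM J. Optim.* 29.
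- Andreani, R., Haeser, G., Secchin, L. D., Silva, P. J. S. (2019b). New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. *SIAM J. Optim.* 29.
- Atiyah, M. F. (1970). Resolution of singularities and division of distributions. *Comm. Pure Appl. Math.* 23.
- Bierstone, E., Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Bolte, J., Daniilidis, A., Lewis, A. (2006). A nonsmooth Morse–Sard theorem for subanalytic functions. *J. Math. Anal. Appl.* 321.
- Bolte, J., Hochart, A., Pauwels, E. (2018). Qualification conditions in semialgebraic programming. *SIAM J. Optim.* 28.
- Chang, K.-C. (1993). *Infinite Dimensional Morse Theory and Multiple Solution Problems.* Birkhäuser.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley.
- Corvellec, J.-N. (2020). On the homotopical stability of isolated critical points of continuous functions. *J. Convex Anal.* 27.
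- Degiovanni, M., Lancelotti, S. (1996). Perturbations of critical values in nonsmooth critical point theory. *Serdica Math. J.* 22.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Gromoll, D., Meyer, W. (1969). On differentiable functions with isolated critical points. *Topology* 8.
- Guillermou, S., Viterbo, C. (2024). The singular support of sheaves is γ-coisotropic. *Geom. Funct. Anal.* 34.
- Hoheisel, T., Kanzow, C., Schwartz, A. (2013). Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Math. Program.* 137.
- Jongen, H. Th., Rückmann, J.-J., Shikhman, V. (2009a). MPCC: critical point theory. *SIAM J. Optim.* 20.
- Jongen, H. Th., Rückmann, J.-J., Shikhman, V. (2009b). On stability of the feasible set of a mathematical problem with complementarity problems. *SIAM J. Optim.* 20.
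- Jongen, H. Th., Rückmann, J.-J., Stein, O. (1997). Disjunctive optimization: critical point theory. *J. Optim. Theory Appl.* 93.
- Jongen, H. Th., Shikhman, V., Steffensen, S. (2012). Characterization of strong stability for C-stationary points in MPCC. *Math. Program.* 132.
- Kanzow, C., Schwartz, A. (2013). A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM J. Optim.* 23.
- Kashiwara, M., Schapira, P. (1990). *Sheaves on Manifolds.* Springer.
- Lämmel, S., Shikhman, V. (2025). On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383.
- Lämmel, S., Shikhman, V. (2026). Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757.
- Massey, W. S. (1978). *Homology and Cohomology Theory.* Marcel Dekker.
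- Milnor, J. (1965). *Lectures on the h-Cobordism Theorem.* Princeton University Press.
- Scholtes, S. (2001). Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.* 11.
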